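# HOW MANY RANDOM QUERIES DETERMINE AN INDEX? SHARP THRESHOLDS AT VANISHING PER-ITEM ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index splits $N$ items into $k$ buckets of size $s$. Each of $m$ queries is related to each item independently with probability $p\le 1/2$, and reports how many of its items lie in each bucket. Li et al. (2025) state a number of queries with which a greedy rule recovers each item's bucket with probability $1-\delta$. We show that their bound fails for large $k$, and we replace it by the exact first-order threshold over all decoders. The threshold holds for $\delta\to0$ with $\delta\ge1/N$, provided that either $k,s\to\infty$, or $p\to0$ with $sp$ bounded. A polynomial-time decoder attains it when $sp\to0$, and also when $\delta$ is below an explicit power of $k$. In the remaining cases it is within a factor $O(\log(2+sp))$.

## 1 INTRODUCTION

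Generative retrieval can rebuild its index from the bucket distributions of its queries. Li et al. (2025) justify this step in their framework URI through the following model. An unknown map $\sigma:[N]\to[k]$, with $k\ge2$, has buckets of equal size $s=N/k$. The relevance matrix $W\in\{0,1\}^{m\times N}$ has independent Bernoulli$(p)$ entries. A decoder sees $W$ and the counts
$$M_{rj}=\sum_{i:\,\sigma(i)=j}W_{ri}.$$
We write $\lambda=sp$ for the mean count and $d=mp$ for the mean number of queries related to an item. We take $p\le1/2$, since complementing $W$ exchanges $p$ and $1-p$.

### 1.1 PRIOR METHODS AND LIMITATIONS

The greedy algorithm of Li et al. sends item $i$ to the bucket $j$ maximizing $\sum_rW_{ri}M_{rj}$. Their Theorem 1 asserts that each item is then correct with probability $1-\delta$ if
$$d\ \ge\ [\Phi^{-1}(1-\delta)]^2\,\frac{1+2\lambda(1+p)}{1-p}.\tag{1}$$
Their argument uses a normal approximation and compares the correct bucket with a single rival. For large $k$, no decoder meets this guarantee (Proposition 3). The greedy algorithm is also wasteful: for fixed $\lambda$, it needs $d$ to be at least about $4\lambda\log(1/\delta)$.

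### 1.2 OUR SOLUTION

The items that remain wrong under an optimal decoder are essentially those related to unusually few queries. Once the other items are subtracted from the counts, these rare items face much less interference. We quantify this effect by a function $\Gamma$, prove a matching lower bound, and give decoders that work on residual counts.

### 1.3 OUR CONTRIBUTIONS

The following hold for $\delta\to0$ and $\delta\ge1/N$, when $k,s\to\infty$ or when $p\to0$ with $\lambda$ bounded.

- We determine the optimal number of queries up to a factor $1+o(1)$.
- We attain it in polynomial time if $\lambda\to0$ or $\delta\le k^{-1/D}$, where $D$ is defined in Section 3. Otherwise we lose a factor $O(\log(2+\lambda))$.
- We show that the optimal $d$ is asymptotic to $\log(1/\delta)$ if $\lambda$ is bounded below and $\delta\le k^{-1/D}$. The factor $\lambda$ in (1) then disappears.

## 2 RELATED WORK

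**Pooled Data** The model is the histogram query problem of Wang et al. (2016). For fixed $k$ and $p$, El Alaoui et al. (2019) and Scarlett & Cevher (2017a) found the exact-recovery threshold. The latter also give lower bounds for sparse designs and for approximate recovery. Tan et al. (2024) analyze message passing for fixed $k$. Hahn-Klimroth & Müller (2021) obtain efficient decoding with specially designed queries, a freedom we do not have.

**Quantitative Group Testing** Recovering one bucket is quantitative group testing. For dense random designs and $s=N^\theta$, its threshold is $2s\log k/\log s$, while known efficient decoders use order $s\log k$ queries (Gebhard et al., 2019; Feige & Lellouche, 2020). See also T. Li et al. (2026) for correlation decoding. Our bounds reduce to these scales at $p=1/2$, and we claim no improvement there. The closest result with explicit dependence on the error fraction is that of Hahn-Klimroth et al. (2023). They analyze thresholding on doubly regular designs, using order $s(\log k+\log(1/\delta))$ queries.

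**Sparse Measurement Matrices** Wang et al. (2008) and Chaabouni & Gamarnik (2025) study how $\lambda$ affects noisy support recovery. Abdalla (2022) identifies zero columns as the obstruction to $\ell_1$ recovery with sparse Bernoulli matrices, up to constant factors. To our knowledge, no earlier work gives the sharp dependence on a vanishing per-item error across densities.

**Techniques** Our initial scores are the separate decoding rule of Malyutov & Mateev (1980) and Scarlett & Cevher (2017b). The refinement draws on expander decoding (Sipser & Spielman, 1996) and binary iterative hard thresholding (Jacques et al., 2013). Its two-stage form follows work on community detection (Gao et al., 2017). Our one-pass decoder is related to the elimination rules of group testing (Aldridge et al., 2019). The lower bound adapts the genie argument of Scarlett & Cevher (2017a), revealing items according to their degree.

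## 3 A MEASURE OF QUERY COST: $\Gamma$

Logarithms are natural. Put $K=\log k$ and $X=\log(1/\delta)$, and let $h_a$ be the entropy of $\mathrm{Bin}(a,p)$. Define
$$\bar D=\frac{h_s}{sp},\qquad D=\frac{h_s-h_{s-1}}{p}.$$
These measure the information per related query–item pair when the items of a bucket are decoded jointly and separately, respectively. We have $D\le\bar D$.

The lower tail of an item's degree has exponent
$$\Lambda_d(t)=d-t-t\log(d/t),\qquad 0<t\le d.$$
Let $\psi(t,x)$ be the unique $d\ge t$ with $\Lambda_d(t)=x$, and define
$$\boxed{\ \Gamma(z)=\max_{0\le x\le X}\ \psi\!\left(\frac{K}{z+\min(x,\log s)},\ x\right).\ }$$

To read this formula, suppose that only a fraction $e^{-x}$ of the items is unresolved. A related query then gives about $z+\min(x,\log s)$ nats about such an item, and the item needs $K$ nats. The function $\psi$ gives the mean degree at which all but a fraction $e^{-x}$ of the items have enough queries. A decoder must pass every level $x\le X$.

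## 4 METHODOLOGY

### 4.1 PROBLEM FORMULATION AND MAIN RESULT

A possibly randomized decoder *has error at most $\delta$* if $\Pr(\hat\sigma(i)\ne\sigma(i))\le\delta$ for every balanced $\sigma$ and every item $i$. We consider sequences with $N\to\infty$, $\delta\to0$ and $0<p\le1/2$ that satisfy
$$\text{either}\quad k,s\to\infty,\qquad\text{or}\quad p\to0\ \text{ and }\ \lambda=O(1).\tag{A}$$

**Theorem 1.** *Assume (A) and fix $\varepsilon\in(0,1)$. For all large $N$:*

*(a) If $\delta\ge1/N$ and $mp\le(1-\varepsilon)\Gamma(\bar D)$, no decoder has error at most $\delta$.*

*(b) If $\delta\ge N^{-2}$ and $mp\ge(1+\varepsilon)\Gamma(\bar D)$, some decoder has error at most $\delta$.*

*(c) If $\delta\ge N^{-2}$ and $mp\ge(1+\varepsilon)\Gamma(D)$, a polynomial-time decoder has error at most $\delta$.*

*In particular, for $\delta\ge1/N$ the optimal number of queries is $(1+o(1))\Gamma(\bar D)/p$.*

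**Corollary 2.** *Assume (A).*

*(i) If $\lambda$ is bounded below and $\delta\ge1/N$, the optimal number of queries is*
$$(1+o(1))\max\left\{\frac{s\log k}{h_s},\ \frac{\log(1/\delta)}p\right\}.$$

*(ii) We have $\Gamma(D)/\Gamma(\bar D)=O(\log(2+\lambda))$. The ratio tends to $1$ if $\lambda\to0$ or $\delta\le k^{-1/D}$.*

*(iii) If $mp\ge(1+\varepsilon)\max\{K/D,\log N\}$, the whole index is recovered in polynomial time with probability $1-o(1)$. For $\lambda\le1/e$ this condition is $mp\ge(1+\varepsilon)\log N$, and its constant is optimal.*

The simple formula in (i) can fail when $\lambda\to0$. Take $k\to\infty$ and $\log(1/\lambda)=X=\sqrt K\le\log s$. Both $K/\bar D$ and $X$ are asymptotic to $\sqrt K$. Yet $\Gamma(\bar D)\ge(\psi(\frac12,1)-o(1))\sqrt K$ with $\psi(\frac12,1)>2.25$, which exceeds even their sum.

The proofs are in Appendices B and C.

### 4.2 DECODERS

Each decoder treats the buckets separately. Fix a bucket $S$ and let $y=W1_S$ be its column of $M$. Let $\partial i$ be the set of queries related to $i$, and put $\deg i=|\partial i|$. Define $\tau\in(0,d)$ by $\Lambda_d(\tau)=(1+\varepsilon/2)X$. An item is *light* if $\deg i\le\tau$, and *heavy* otherwise. For an estimate $\hat S$, the residual is $R=y-W1_{\hat S}$. The constants $\lambda_0,\eta>0$ below depend only on $\varepsilon$.

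**First-Fit Algorithm** (for $\lambda\le\lambda_0$). Start with $\hat S=\emptyset$. Examine the heavy items in nonincreasing order of degree, breaking ties by index. Add $i$ to $\hat S$ if $R_r\ge1$ for all $r\in\partial i$, and update $R$. Stop early if $|\hat S|=s$.

**Exchange Algorithm** (for $\lambda>\lambda_0$).

1. With $0\log0=0$, let $\iota(w,u)=w\log\frac u\lambda+(1-w)\log\frac{s-u}{s-\lambda}$. Let $\hat S$ consist of the $s$ items with the largest scores $Z_i=\sum_r\iota(W_{ri},y_r)$. Set $A=\lfloor\eta s\rfloor$.
2. While $A>0$ and $R\ne0$, repeat the following.
   - Set $z_i=\sum_{r\in\partial i}\operatorname{sgn}R_r$ for heavy items and $z_i=-\infty$ for light items.
   - With $b=\lceil A/4\rceil$, exchange the $b$ items of $\hat S$ having the lowest $z_i$ for the $b$ items outside $\hat S$ having the highest $z_i$.
   - Decrease $A$ by $\lceil b/2\rceil$ and update $R$.

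For part (b) with $\lambda>\lambda_0$, we instead return any $s$-set with $R=0$.

**Assignment** Each item goes to a bucket whose estimate contains it, or to an arbitrary bucket if there is none. Before decoding, we permute the items and the bucket names uniformly at random. This makes the error probability the same for all $\sigma$ and $i$. Every misassigned item lies in $\hat S\triangle S$ for some bucket $S$, so it suffices to prove
$$\mathbb E|\hat S\triangle S|\le\delta s.\tag{2}$$

### 4.3 COMPLEXITY ANALYSIS

First-Fit makes one pass over $W$ per bucket. Exchange makes $O(\log s)$ passes, because $A$ shrinks by a factor of at least $8/7$ in each round. Both use $O(k(\|W\|_0+m+N\log N)\log N)$ arithmetic operations, where $\|W\|_0$ counts the nonzero entries.

## 5 COMPARISON WITH THE GREEDY ALGORITHM

**Proposition 3.** *(i) For $\lambda=1$, fixed $\delta\in(0,1/2)$ and large $k$, no decoder has error at most $\delta$ at the smallest $m$ allowed by (1).*

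*(ii) If $\lambda$ is fixed, $p\to0$ and $d\to\infty$, the greedy algorithm misassigns each item with probability at least $\exp(-(1-e^{-1/(4\lambda)}+o(1))d)$.*

Thus, for fixed $\lambda$ and $1/N\le\delta\le k^{-1/D}$ with $\delta\to0$, the greedy algorithm needs asymptotically at least $(1-e^{-1/(4\lambda)})^{-1}>\max(1,4\lambda)$ times as many queries as our decoder.

## 6 CONCLUSION AND FUTURE WORK

Under (A), we have found the first-order number of random queries needed for any vanishing per-item error $\delta\ge1/N$. We have not closed the computational gap when $\lambda$ is bounded below and $\delta>k^{-1/D}$. That range includes the open problem of efficient quantitative group testing with dense random designs. Our results are asymptotic and concern exact counts, so extending them to learned distributions remains open.

## APPENDIX

## A NOTATIONS AND PRELIMINARIES

Put $q=1-p$ and $L=\log(1/\lambda)$. Positive constants $c,C$ may change between lines and depend only on quantities already fixed. We pass to subsequences freely. Items outside the bucket $S$ are *foreign*.

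We use the Chernoff bounds
$$\Pr(\mathrm{Bin}(m,p)\le t)\le e^{-\Lambda_d(t)}\quad(t\le d),\qquad \Pr(Z\ge u)\le(e\,\mathbb EZ/u)^u,\tag{3}$$
where $Z$ is a sum of independent indicators. If instead $Z$ is a sum of independent centered variables bounded by $1$, with total variance $v$, then $\mathbb EZ^4\le3v^2+v$. Hölder's inequality gives
$$\mathbb E|Z|\ge v/\sqrt{3v+1}.\tag{4}$$

**Lemma 4.** *Let $U\sim\mathrm{Bin}(a,p)$ have mass function $P_a$.*

*(i) The increments $h_a-h_{a-1}$ are nonincreasing, and*
$$\max\left\{ap\log\frac1{ap},\ \frac{ap}{16(3ap+1)}\right\}\le a(h_a-h_{a-1})\le1.$$

*(ii) $h_a\le ap\log(1+1/(ap))+\log(1+ap)$.*

*(iii) If $ap\ge\rho>0$, then $h_a\asymp\log(2+ap)$ and $\mathbb E[P_a(U)^\theta]\le e^{-\theta h_a+C\theta^2}$ for $0\le\theta\le1$. The constants depend only on $\rho$.*

*Proof.* (i) The increment is the mutual information between $U$ and one of its Bernoulli summands. It is nonincreasing by data processing, and it equals $\mathbb E\,\mathrm{KL}(U/a\,\|\,p)$. With $v=apq$,
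$$\frac{(U-ap)^2}{v}\ge a\,\mathrm{KL}(U/a\,\|\,p)\ge U\log\frac U{ap}-U+ap\ge(\sqrt U-\sqrt{ap})^2.\tag{5}$$
Take expectations. The upper bound is immediate, and the first lower bound follows from $U\log U\ge0$. For the second, Cauchy–Schwarz gives $\mathbb E(\sqrt U-\sqrt{ap})^2\ge(\mathbb E|U-ap|)^2/(4ap)$, and we apply (4).

(ii) The geometric law maximizes entropy on the nonnegative integers at a given mean.

(iii) Let $V=-\log P_a(U)$. The standard bound $\max P_a\le C/\sqrt v$ gives $V-\log\sqrt v\ge-C$. For $w\ge0$, separate the values of $U$ within $e^{w/3}\sqrt v$ of $ap$ from the rest. Chebyshev's inequality then gives $\Pr(V-\log\sqrt v>w)\le Ce^{-2w/3}$.

Hence $h_a=\log\sqrt v+O(1)$, and $V-h_a$ is bounded below with bounded variance. Taylor's formula gives the moment bound. The estimate $h_a\asymp\log(2+ap)$ follows because (i) also gives $h_a\ge c$. ∎

In particular,
$$\max\left\{L,\frac1{16(3\lambda+1)}\right\}\le D\le\bar D\le1+\log(1+1/\lambda),\qquad D\le1/\lambda.\tag{6}$$
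So $L\le D\le\bar D\le L+2$ when $\lambda\le1$.

The function $\psi$ is homogeneous of degree one and strictly increasing in each argument. Since $(\sqrt d-\sqrt t)^2\le\Lambda_d(t)\le d-t$,
$$t+x\le\psi(t,x)\le(\sqrt t+\sqrt x)^2.\tag{7}$$
Consequently
$$\Gamma(z)\ge\max(K/z,X),\qquad \Gamma(\bar D)\le\Gamma(D)\le(\bar D/D)\,\Gamma(\bar D).\tag{8}$$

**Lemma 5.** *Under (A), if $\lambda$ is bounded below, then $\Gamma(z)\sim\max(K/z,X)$ for $z\in\{D,\bar D\}$.*

*Proof.* Here $s\to\infty$ and $z=O(1)$. Put $G=\max(K/z,X)$ and $x_0=\min(\log s,\sqrt G)$, so $x_0\to\infty$. For $x\le x_0$, the arguments of $\psi$ in $\Gamma$ are at most $G$ and $o(G)$. For $x>x_0$, they are at most $Gz/x_0=o(G)$ and $G$. Apply (7) and (8). ∎

## B PROOF OF THEOREM 1

### B.1 THE LOWER BOUND

Let $\sigma$ be uniform among balanced maps, and suppose that a decoder has error at most $\delta$. We derive three necessary conditions.

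**All items.** We have $H(\sigma)\ge N(K-1)$ and $H(M\mid W)\le mkh_s$. Fano's inequality for each item gives $H(\sigma\mid W,M)\le N(\log2+\delta K)$. Therefore
$$d\bar D\ge(1-\delta)K-2.\tag{9}$$

**Items of degree zero.** Split the buckets into two groups, each holding at least $N/3$ items. Let $n',n''$ count their items of degree zero. Reveal the labels of all other items. The hidden labels are then a uniform arrangement of a known multiset, so the conditional expected number of errors is at least $\min(n',n'')$.

If $Nq^m\ge24$, Chebyshev's inequality and independence show that both counts are at least $Nq^m/6$ with probability at least $1/4$. Thus $q^m\le24\max(\delta,1/N)=24\delta$. In particular,
$$p\to0\quad\Longrightarrow\quad d\ge(1-o(1))X.\tag{10}$$

**Items of low degree.** Fix an integer $t\ge1$. Let $T=\{i:\deg i\le t\}$ and $F=\Pr(\mathrm{Bin}(m,p)\le t)$, and reveal $\sigma$ outside $T$. The numbers $n_j$ of hidden items in the buckets are then known, and each has law $\mathrm{Bin}(s,F)$. We use the size-bias identity
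$$\mathbb E[n_jf(n_j)]=sF\,\mathbb Ef(1+\mathrm{Bin}(s-1,F)).$$
Together with Jensen's inequality, it gives
$$H(\sigma\mid W,\sigma_{T^c})=\mathbb E\log\frac{|T|!}{\prod_jn_j!}\ge NF\log\frac{NF}{e(1+sF)}\ge NF\,(K+\log F-1-\log2).$$

The unknown part of column $j$ of $M$ is a nonnegative integer vector with sum at most $tn_j$. There are at most $(e+em/(tn_j))^{tn_j}$ such vectors. Since $\mathbb E[1/(1+\mathrm{Bin}(s-1,F))]\le\min(1,1/(sF))$,
$$H(M\mid W,\sigma_{T^c})\le NFt\log\left(e+\frac{em}t\min\left(1,\frac1{sF}\right)\right).$$
Fano's inequality for the hidden items gives $H(\sigma\mid W,M,\sigma_{T^c})\le NF\log2+N\delta K$. Combining the three estimates and using $m=ds/\lambda$, we obtain
$$t\log\left(e+\frac{ed}{t\lambda}\min\left(s,\frac1F\right)\right)\ge\left(1-\frac\delta F\right)K+\log F-3.\tag{11}$$

**Proof of (a) when $\lambda$ is bounded below.** By Lemma 5, it suffices to show $d\ge(1-o(1))\max(K/\bar D,X)$. If $k\to\infty$ and $p\to0$, use (9) and (10). If $k$ is bounded, then (A) and (6) give $p\to0$ and $K/\bar D=O(1)$, so (10) suffices. If $p$ is bounded below, then $k,s\to\infty$ and $K/\bar D\ge cKs/\log s\gg\log N\ge X$, so (9) suffices.

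**Proof of (a) when $\lambda\to0$.** Write $\Gamma=\Gamma(\bar D)$. Extra queries can be ignored, so we may assume $d=(1-\varepsilon+o(1))\Gamma$. Let $x$ attain the maximum in $\Gamma$, and put
$$\bar x=\min(x,\log s),\qquad t_*=K/(\bar D+\bar x).$$

If $t_*=o(\Gamma)$, then (7) gives $\Gamma\le(1+o(1))X$, contradicting (10). So assume $t_*\ge c\Gamma$. Then $K\ge c\Gamma L$, whence $K\to\infty$ and $x=o(K)$. If $x=o(\Gamma)$, then (7) gives $\Gamma\le(1+o(1))K/\bar D$, contradicting (9). So assume also $x\ge c\Gamma$.

Take $t=\lfloor t_*d/\Gamma\rfloor$, which has order $d$. By homogeneity, $\Lambda_d(t)=(1-\varepsilon+o(1))x$. Since $p\to0$ and $t\le d$,
$$F\ge\frac{(dq)^tq^m}{t!}=e^{-\Lambda_d(t)-o(d)}\ge e^{-(1-\varepsilon/2)x}.$$
Hence $\delta/F\le\delta^{\varepsilon/2}$, and the right side of (11) is $(1-o(1))K$. Its left side is at most
$$t\,(L+\bar x+O(1))\le(1-\varepsilon+o(1))K.$$
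This contradiction proves (a). ∎

### B.2 FIRST-FIT

From now on assume $d\ge(1+\varepsilon)\Gamma(\bar D)$, which holds in both (b) and (c). Then $d\ge(1+\varepsilon)X\to\infty$. Thus $\tau$ exists, and $\tau\ge\gamma d$ for a constant $\gamma=\gamma(\varepsilon)>0$. By (3), the number $\ell$ of light items in $S$ satisfies
$$\mathbb E\ell\le s\delta^{1+\varepsilon/2}=o(s\delta).\tag{12}$$
We prove (2) for First-Fit when $\lambda\le\lambda_0$, with $\lambda_0\le1$ chosen below.

**Degree levels.** Put $t_1=d(1+\varepsilon/2)/(1+\varepsilon)$. For integers $t$ with $\tau<t<t_1$, define
$$x_t=\Lambda_d(t)/(1+\varepsilon)\in[cd,X],\qquad \bar x_t=\min(x_t,\log s).$$
For $t\ge t_1$, put $\bar x_t=0$. Every heavy degree $t$ satisfies
$$t(\bar D+\bar x_t)\ge(1+\varepsilon/2)K.\tag{13}$$
For $t\ge t_1$, this follows from (8). For $t<t_1$, it follows from the monotonicity of $\psi$ and
$$\psi(t,(1+\varepsilon)x_t)=d\ge\psi\left(\frac{(1+\varepsilon)K}{\bar D+\bar x_t},(1+\varepsilon)x_t\right).$$

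Let $n_t=|\{i\in S:\deg i\le t\}|$. For a constant $B\ge5$, let $\mathcal G$ be the event that
$$\sum_{i\in S}\deg i\le8sd,\qquad n_t\le Bse^{-\bar x_t}\quad(\tau<t<t_1).$$
We have $\mathbb En_t\le se^{-(1+\varepsilon)x_t}$ and $se^{-\bar x_t}=\max(1,se^{-x_t})$. By (3), the bound on $n_t$ fails with probability at most $e^{-\varepsilon Bx_t}$, and the first bound fails with probability at most $e^{-8d}$. Choose $B=B(\varepsilon)$ so that $\Pr(\mathcal G^c)\le(d+1)e^{-2d}$.

**Damage from foreign items.** Let $\varphi$ be the running sum of $(\deg i)^2$ over accepted foreign items. When an item of $S$ is rejected, charge it to one of its queries $r$ with $R_r=0$.

The number of charges to $r$ is at most the number of accepted foreign items related to $r$. Those foreign items were all accepted before any charge to $r$, so their degrees are at least those of the charged items. Hence the rejected items of $S$ have total degree at most $\varphi$. Whether or not the algorithm stops early, it follows that
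$$|\hat S\triangle S|\le\min(2s,\ \ell+2\varphi).\tag{14}$$

**Acceptance probability.** Condition on all degrees and on the columns of $S$, and assume $\mathcal G$. Suppose that a foreign item of degree $t$ is about to be examined and that currently $\varphi\le s\delta$.

Every unexamined item of $S$ has degree at most $t$. Thus $\|R\|_1\le tn_t+s\delta$ for $t<t_1$, and $\|R\|_1\le8sd$ in all cases. Since $\delta\le e^{-\bar x_t}$, the support of $R$ has size at most $2Bdse^{-\bar x_t}$.

The item's column is a uniform $t$-subset of the queries, independent of the past. By (6) and (13), it is accepted with probability at most
$$(2B\lambda e^{-\bar x_t})^t\le k^{-1}\exp\bigl(-t(\varepsilon L/3-2-\log 2B)\bigr)\le k^{-1}e^{-3d}.$$
The last step uses $t\ge\gamma d$ and fixes $\lambda_0=\lambda_0(\varepsilon)$.

Let $\varphi^*$ be $\varphi$ frozen at the moment it first exceeds $s\delta$. Summing over foreign items gives $\mathbb E[\varphi^*1_{\mathcal G}]\le s(d^2+d)e^{-3d}$. By (14), the error is always at most $\ell+2\varphi^*/\delta$. As $\delta\ge e^{-d}$,
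$$\mathbb E|\hat S\triangle S|\le\mathbb E\ell+2s(d^2+d)e^{-2d}+2s\Pr(\mathcal G^c)=o(s\delta).$$
This proves (b) and (c) for $\lambda\le\lambda_0$. ∎

### B.3 RESIDUAL SCORES

For the rest of Appendix B, let $\lambda>\lambda_0$. Then (A) gives $s\to\infty$, and so $sK\gg\log N$.

Consider an $s$-set $\hat S$ and put $a=|S\setminus\hat S|$. Given thresholds $\theta_-,\theta_+$, an item is *misjudged* if the applicable equivalence below fails:
$$i\notin\hat S:\quad i\in S\iff z_i>\theta_+,\qquad\qquad i\in\hat S:\quad i\in S\iff z_i\ge\theta_-.$$
Light foreign items are never misjudged.

**Lemma 6.** *There are constants $\rho,\eta>0$ such that the following holds with probability $1-O(N^{-4})$. Let $\hat S$ be any $s$-set with $a\ge1$ such that either*

*(i) $ap<\rho$, or*

*(ii) $ap\ge\rho$, $a\le\eta s$ and $m\ge sK$.*

*Then there are finite thresholds at which fewer than $a/16$ heavy items are misjudged. If $R=0$, these thresholds have $\theta_+>0$.*

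*Proof.* A failure is witnessed by $\hat S$ and a set $T$ of $\lceil a/16\rceil$ misjudged heavy items. For each $a$, there are at most $(eN/a)^{3a}$ pairs $(\hat S,T)$. Write $E=\hat S\triangle S$.

*Case (i).* Take $\theta_\pm=\pm\gamma d/3$. Let $c_i$ count the queries of $i$ that are also related to an item of $E\setminus\{i\}$. Then:

- $z_i\ge\deg i-2c_i$ for heavy $i\in S\setminus\hat S$;
- $z_i\le-\deg i+2c_i$ for heavy $i\in\hat S\setminus S$;
- $|z_i|\le c_i$ for heavy $i\notin E$.

So every misjudged heavy item has $c_i\ge\gamma d/3$. If $U_r$ counts the items of $E\cup T$ related to query $r$, it follows that
$$\sum_r(U_r-1)_+\ge\gamma da/96.\tag{15}$$

Put $\beta=3ap$ and $w=\log(1/\beta)$, where we take $\rho<1/3$. For fixed $(\hat S,T)$ we have $\Pr(U_r=j)\le\beta^j/j!$, so $\mathbb E\beta^{-(U_r-1)_+}\le e^\beta$. Hence (15) has probability at most $\exp(-ad(\gamma w/96-3))$.

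The inequality $d\ge K/\bar D$, Lemma 4(ii) and (6) give $K+\log(3e\lambda)\le Cd$. Therefore
$$\log(eN/a)=K+\log(3e\lambda)+w\le Cd+w.$$
For a small constant $\rho$ and large $d$, the probability of (15) is thus at most $(eN/a)^{-8a}$. The union bound over $(\hat S,T)$ leaves at most $(eN/a)^{-5a}\le N^{-5}$.

*Case (ii).* Put $g=1_S-1_{\hat S}$ and $\tilde z_i=\sum_r(W_{ri}-p)\operatorname{sgn}R_r$. For fixed $\hat S$, symmetry gives $\mathbb E\tilde z_i=\mu g_i$ for some $\mu$. Since $\sum_ig_i\tilde z_i=\|R\|_1$, (4) gives
$$\mu=\frac{m\,\mathbb E|R_1|}{2a}\ge cm\sqrt{p/a}.$$
Take $\theta_\pm=p\sum_r\operatorname{sgn}R_r\pm\mu/2$. Every misjudged heavy item has $|\tilde z_i-\mu g_i|\ge\mu/2$. So for some signs $(v_i)_{i\in T}$,
$$\sum_r(\xi_r-\mathbb E\xi_r)\ge\frac{a\mu}{32}\ge cm\sqrt{ap},\qquad \xi_r=\operatorname{sgn}(R_r)\sum_{i\in T}v_i(W_{ri}-p).$$

For fixed $(\hat S,T,v)$, the $\xi_r$ are independent and identically distributed. With $u=\sqrt{\rho/(ap)}\le1$, they satisfy $\mathbb Ee^{u|\xi_r|}\le2e^{u^2ap}=2e^\rho$. Bernstein's inequality for subexponential variables bounds the probability of the displayed event by $e^{-c_1m}$, where $c_1$ depends only on $\rho$.

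There are at most $(eN/a)^{4a}$ triples $(\hat S,T,v)$. Since $m\ge sK$, a small constant $\eta$ ensures
$$4a\log(eN/a)\le4\eta s\log(ek/\eta)\le c_1m/2.$$
The union bound leaves $e^{-c_1m/2}\le N^{-5}$. Summing over $a$ finishes both cases. ∎

If $R=0$ and Lemma 6 applies, every item of $S\setminus\hat S$ is misjudged. Then $a\le a/16+\ell$, and so
$$a\le2\ell.\tag{16}$$

### B.4 PROOF OF (b)

Put $J=d\bar D=mh_s/s\ge(1+\varepsilon)K$. We have $J\to\infty$: either $K\to\infty$, or $\bar D\ge c$ by (A) and (6). We show that, with probability $1-O(N^{-4})$, no $s$-set with $R=0$ has $ap\ge\rho$.

Fix $a$ with $ap\ge\rho$ and an $a$-subset $S'\subseteq S$. Given the columns of $S$, a fixed set of $a$ foreign items has the same column sum as $S'$ with probability $\prod_rP_a((W1_{S'})_r)$. Following Gallager (1965), apply $\min(1,z)\le z^\theta$ to the union over foreign sets. Lemma 4(iii) and a union bound over $S'$ bound the probability of any match by
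$$\left(\frac{es}a\right)^a\left(\frac{eN}a\right)^{\theta a}e^{-\theta mh_a+C\theta^2m}.$$

Concavity of $h_a$ gives $mh_a\ge aJ$, so $aK\le(1-\varepsilon/2)mh_a$. Since $h_a\ge c$, we may fix a constant $\theta\in(0,1]$ with $C\theta\le\varepsilon h_a/4$. The bound is then at most
$$\exp\bigl(2a\log(es/a)-\theta\varepsilon mh_a/4\bigr).$$

Lemma 4(iii) gives $h_s\le Ch_a\log(es/a)$, and hence $mh_a\ge csJ/\log(es/a)$. Also $a\log(es/a)\le Cs/\log(es/a)$. Because $J\to\infty$, the probability is at most $\exp(-csJ/\log(es))\le N^{-5}$.

Sum over $a$ and apply (16) to the remaining case $ap<\rho$. This gives
$$\mathbb E|\hat S\triangle S|\le4\,\mathbb E\ell+O(sN^{-4})=o(s\delta).\qquad∎$$

### B.5 PROOF OF (c)

Now put $I=pD$ and $J=mI\ge(1+\varepsilon)K$. As before, $J\to\infty$. By (6), $c\le sI\le1$, so $m\ge sJ\ge sK$.

**Initialization.** Let $\zeta=(1-\varepsilon/4)J$, so that $\zeta-K\ge\varepsilon J/4$. Given the columns of $S$, the foreign scores are independent and satisfy $\mathbb Ee^{Z_i}=1$. By (3), at least $\eta s$ of them reach $\zeta$ with probability at most
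$$(e^{1-\varepsilon J/4}/\eta)^{\eta s}\le e^{-csJ}.$$

Next fix $S'\subseteq S$ of size $n=\lceil\eta s\rceil$, and let $V=\sum_{i\in S'}\iota(W_{1i},y_1)$. Then $\mathbb EV=nI\ge c$. We bound both tails of $V$.

Given $y_1$, the entries $W_{1i}$ for $i\in S'$ are sampled without replacement. Maclaurin's inequality gives, for any $i\in S'$,
$$\mathbb E[e^{-V}\mid y_1]\le\bigl(\mathbb E[e^{-\iota(W_{1i},y_1)}\mid y_1]\bigr)^n\le1.$$
Let $U=\sum_{i\in S'}W_{1i}$. The binomial likelihood is maximized at $U/n$, so (5) gives $V\le(U-np)^2/(npq)$. Hence $\mathbb EV_+^2\le3+1/(npq)\le C$.

These two bounds and Taylor's formula give $\mathbb Ee^{-\theta V}\le e^{-\theta nI+C\theta^2}$ for $0\le\theta\le1/2$. With a small constant $\theta$, we obtain
$$\Pr\Big(\sum_{i\in S'}Z_i\le n\zeta\Big)\le e^{-cm}.$$
There are at most $2^s$ choices of $S'$, and $m\ge sJ\gg s$.

Thus, with probability $1-O(N^{-4})$, fewer than $\eta s$ foreign items reach $\zeta$, and at most $\eta s$ items of $S$ fall below it. The top $s$ items either all reach $\zeta$ or include every item that does. In both cases the initial set has $a\le\lfloor\eta s\rfloor=A$.

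**Exchanges.** Assume also the conclusion of Lemma 6. We claim that a round starting with $a\le A$ and $A\ge16\ell$ preserves the inequality $a\le A$. The round has $a\ge1$ because $R\ne0$. The number of misjudged items is at most
$$a/16+\ell\le A/8\le b/2.$$

Suppose first that $a\ge b$, and let $\nu$ count the misjudged items outside $\hat S$. If all incoming items have $z_i>\theta_+$, every foreign one among them is misjudged. Otherwise every outside item with $z_i>\theta_+$ comes in, including at least $a-\nu\ge b-\nu$ items of $S$. Either way, at most $\nu$ incoming items are foreign.

The same argument bounds the number of outgoing items of $S$ by the number of misjudged items inside $\hat S$. Hence the new value of $a$ is at most $a-b+\lfloor b/2\rfloor\le A-\lceil b/2\rceil$.

Suppose instead that $a<b$. Then $b\ge2$ and $A\ge4b-3$. The new value of $a$ is at most $2b-1\le A-\lceil b/2\rceil$. This proves the claim.

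If the algorithm terminates while $A\ge16\ell$, then either $A=a=0$, or $R=0$ and $a\le2\ell$ by (16). Otherwise, at the first moment when $A<16\ell$, we still have $a\le A$. All later rounds together exchange at most $2A$ pairs, since each round lowers $A$ by at least $b/2$. In every case the final set has $a\le48\ell$. By (12),
$$\mathbb E|\hat S\triangle S|\le96\,\mathbb E\ell+O(sN^{-4})=o(s\delta).$$
This proves (c) and completes the proof of Theorem 1. ∎

## C PROOFS OF COROLLARY 2 AND PROPOSITION 3

**Proof of Corollary 2.** Part (i) follows from Theorem 1 and Lemma 5.

For (ii), Lemma 4 and (6) give $\bar D/D=O(\log(2+\lambda))$, and $\bar D/D\to1$ when $\lambda\to0$. Now apply (8). If $\lambda$ is bounded below and $X\ge K/D$, Lemma 5 shows that both values of $\Gamma$ are asymptotic to $X$.

For (iii), take $\delta=N^{-1-\varepsilon/4}$. Then $\Gamma(D)\sim\max(K/D,X)$. This is Lemma 5 when $\lambda$ is bounded below, and it follows from (7) and $K/D=o(X)$ when $\lambda\to0$. Apply Theorem 1(c) with $\varepsilon/4$ and take a union bound over the items.

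If $\lambda\le1/e$, then $D\ge1$ and $p\to0$. When $d\le(1-\varepsilon)\log N$, we have $Nq^m\to\infty$. With probability $1-o(1)$, two different buckets then contain items of degree zero. Exchanging these items leaves the data unchanged, so exact recovery of a uniform $\sigma$ has probability at most $1/2+o(1)$. ∎

**Proof of Proposition 3.** (i) At $\lambda=1$, the smallest $m$ satisfying (1) has $d\le8[\Phi^{-1}(1-\delta)]^2+1$. Also $\bar D\le2$. This contradicts (9) for large $k$.

(ii) Fix $j\ne\sigma(i)$ and put $\Delta=\sum_rW_{ri}(M_{r,\sigma(i)}-M_{rj})$. The greedy algorithm errs if $\Delta<0$. We have
$$\mathbb Ee^{\theta\Delta}=\bigl(q+pe^\theta(q+pe^\theta)^{s-1}(q+pe^{-\theta})^s\bigr)^m,$$
and therefore
$$d^{-1}\log\mathbb Ee^{\theta\Delta}\to f(\theta)=e^{\theta+2\lambda(\cosh\theta-1)}-1.$$
The function $f$ is smooth and grows superlinearly in both directions, so its Legendre transform is finite and continuous. The Gärtner–Ellis theorem gives
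$$\Pr(\Delta<0)\ge\exp\bigl((\min f-o(1))\,d\bigr).$$
Finally, $\theta+2\lambda(\cosh\theta-1)\ge\theta+\lambda\theta^2\ge-1/(4\lambda)$, so $\min f\ge e^{-1/(4\lambda)}-1$. ∎
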